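# Sharp Bounds on the Number of Hidden Neurons in Feedforward Networks Whose Hidden Weights Are Chosen Before the Samples

Claude

*Autonomous unpublished manuscript*

*Abstract*—A single-hidden layer feedforward network (SLFN) with $N$ hidden neurons can learn any $N$ distinct samples with zero error if its hidden weights are chosen after the inputs have been seen. This paper determines the cost of choosing them first, for inputs in $\mathbf R^n$ with $n\ge3$. For every analytic nonpolynomial activation function, random weights have a sharp threshold. With $(n+1)N$ neurons almost every hidden layer serves all sets of $N$ samples, and with $(n+1-\varepsilon)N$ neurons and $N$ large almost none does. We then consider arbitrary continuous hidden layers, of any depth, which must miss fewer than $r$ samples of every set. The least width is $N-r+\Theta(nN/r)$, uniformly in $n$, $N$, and $r$. In particular, when $N\gg n$, the best fixed layer of $N$ neurons misses on the order of $\sqrt{nN}$ samples in the worst case. The first result also yields the leading term of the maximum Waring rank of forms in four or more variables.

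*Index Terms*—Feedforward networks, hidden neurons, interpolation, lower bounds, random weights, regular maps.

## I. INTRODUCTION

The least expensive way to train a feedforward network is to leave its hidden weights alone and solve a linear system for its output weights. Random feature models and linear readouts of pretrained networks both work in this way, and one hidden layer is expected to serve samples that were unknown when it was built.

Huang and Babri [1] proved that $N$ hidden neurons suffice for $N$ distinct samples, for any bounded nonlinear activation function with a limit at one infinity. Their weights are computed from the inputs. Sartori and Antsaklis [2] had proposed choosing the weights almost arbitrarily. For the sigmoid and any one set of samples, $N$ random neurons do succeed with probability one, which is the basis of extreme learning machines [3]. Huang and Babri objected that arbitrary weights can fail and that the input samples are not known in advance. Their objection raises the question of how many neurons one fixed layer needs in order to serve *every* set of $N$ samples.

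Such a layer is an $N$-regular map in the sense of Borsuk [4]. By the Mairhuber–Curtis theorem [5], $N$ continuous functions never suffice when $n,N\ge2$. Boltyanskii, Ryshkov, and Shashkin [6] showed that about $(n+1)N/2$ are necessary. Cohen and Handel [7] and Chisholm [8] raised the leading term to $nN$ when $n$ is a power of two. An extension to all $n$ was later found to rest on an invalid result, and the corrected bound [9] has leading term $2^{\lfloor\log_2n\rfloor}N$.

In the other direction, generic maps with $(n+1)N$ components are $N$-regular [10]. Buczyński *et al.* [11] obtained $(n+1)(N-1)$, and $n(N-1)+1$ when $N\le9$ or $n\le2$. Amir *et al.* [12] showed that random analytic neurons essentially attain the generic count, and proved optimality within a factor of about two.

To our knowledge, two questions have remained unanswered. The first is whether random weights really need $(n+1)N$ neurons. We prove that they do, asymptotically, for every $n\ge3$ (Theorem 3.2). For such layers this exceeds the known topological bounds in every dimension, including powers of two.

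The second is how much of this cost is due to the demand for zero error, which is named in [1] as a source of redundancy. The loss of rank for generic continuous maps is bounded by a dimension count, and particular maps attain that count [13]. What was missing is a comparable lower bound for *all* maps. We prove one for every number of missed samples (Theorem 3.3). At width $N$, applying the earlier bounds to disjoint groups of samples forces only $O(n)$ misses. The true order is $\sqrt{nN}$.

## II. PRELIMINARIES

### A. Learning with a Fixed Hidden Layer

A *hidden layer* of width $h$ is a map $F=(f_1,\dots,f_h):\mathbf R^n\to\mathbf R^h$. In an SLFN, $f_j(\mathbf x)=g(\mathbf w_j\cdot\mathbf x+b_j)$. In a deeper network, the $f_j$ are the outputs of the last hidden layer. For distinct inputs $\mathbf x_1,\dots,\mathbf x_N$ and a target vector $\mathbf T$, the output weights must solve

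$$\mathbf H\beta=\mathbf T,\qquad \mathbf H=[f_j(\mathbf x_i)]_{N\times h}.\tag{1}$$

Several outputs can be treated one at a time.

We call $N-\operatorname{rank}\mathbf H$ the *deficiency*. If it equals $r$, then every target vector can be matched at $N-r$ samples, and almost no target vector can be matched at more. For $1\le r<N$, let $h_n(N,r)$ be the least width of a continuous layer whose deficiency is less than $r$ on all sets of $N$ distinct inputs. Zero error corresponds to $r=1$.

Throughout, $n\ge3$, "almost every" refers to Lebesgue measure, and

$$\nu=2\lfloor(n-1)/2\rfloor .$$

Thus $\nu$ is $n-1$ or $n-2$, and $\nu\ge n/2$.

### B. Necessary Lemmas

Lemmas 2.1–2.4 are used for random weights, and Lemmas 2.5 and 2.6 for arbitrary continuous layers.

A zero of a $C^1$ map is *regular* if the differential there is onto. By the implicit function theorem, regular zeros persist under $C^1$-small perturbations of the map. For $k$ weighted points $(c_i,\mathbf x_i)\in\mathbf R\times(\mathbf R\setminus\{0\})^n$ and $\lambda\in\mathbf Z^n$, put

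$$\mu_\lambda=\sum_{i=1}^kc_i\mathbf x_i^\lambda .\tag{2}$$

We say that the weighted points *cancel* a finite set $\Lambda\subset\mathbf Z^n$ if they form a regular zero of $(\mu_\lambda)_{\lambda\in\Lambda}$, regarded as a function of all the $c_i$ and $\mathbf x_i$. They then cancel every subset of $\Lambda$. After replacing $c_i$ by $c_i\mathbf x_i^{-\kappa}$, they cancel the translate $\Lambda+\kappa$, for $\kappa\in\mathbf Z^n$.

The first lemma is a form of Viro's patchworking. Draisma [14] used the same scaling to bound ranks of Jacobians.

*Lemma 2.1:* Let $\mathbf z_1,\dots,\mathbf z_k\in\mathbf R^n$ be centers, not necessarily distinct, and let $I(\lambda)$ be the set of indices $i$ minimizing $\|\lambda-\mathbf z_i\|$. Suppose that

$$\mu^0_\lambda=\sum_{i\in I(\lambda)}c_i\mathbf x_i^\lambda,\qquad\lambda\in\Lambda,\tag{3}$$

has a regular zero with all $c_i\ne0$. Then $\Lambda$ is cancelled by $k$ points with nonzero weights. They can be chosen so that the rank of their matrix $[\mathbf x_i^\lambda]$ is at least the rank of $[\partial\mu^0_\lambda/\partial c_i]$ at the given zero.

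*Proof:* For $0<\tau<1$, multiply $c_i$ by $\tau^{\|\mathbf z_i\|^2}$ and the $a$th coordinate of $\mathbf x_i$ by $\tau^{-2z_{ia}}$. This invertible change of variables multiplies $c_i\mathbf x_i^\lambda$ by $\tau^{\|\lambda-\mathbf z_i\|^2-\|\lambda\|^2}$. Divide each $\mu_\lambda$ by the largest of these factors. As $\tau\to0$, the resulting map tends to (3) in $C^1$ on compact sets. For small $\tau$ it therefore has a nearby regular zero, with nonzero weights.

Its derivative with respect to the weights is, up to scaling of rows and columns, the monomial matrix of the rescaled points. Lower semicontinuity of rank gives the last assertion. $\square$

*Lemma 2.2:* The cube $B=\{0,\dots,2d-1\}^3$ is cancelled by $k=d^3+(d+1)^3$ points of $\mathbf R^3$ with nonzero weights, for which $\operatorname{rank}[\mathbf x_i^\lambda]_{\lambda\in B}\ge k-1$.

Each weighted point has four parameters, and $4k/|B|\to1$. The lemma thus says that cancellation wastes almost no parameters.

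*Proof:* Call $\{0,1\},\{2,3\},\dots,\{2d-2,2d-1\}$ the even blocks, and $\{-1,0\},\{1,2\},\dots,\{2d-1,2d\}$ the odd blocks. A *cell* is a product of three even blocks or of three odd blocks. There are $k$ cells. Each $\lambda\in B$ belongs to exactly one even cell and one odd cell. Their centers are at distance $\sqrt3/2$ from $\lambda$ and are symmetric about $\lambda$. All other centers are farther away.

Apply Lemma 2.1 with these centers. Take every point equal to $(1,1,1)$, with weight $1$ for an even cell and $-1$ for an odd cell. Then (3) vanishes.

To first order, varying the weighted point of a cell $Q$ adds an arbitrary affine function of $\lambda$ on $Q\cap B$. Hence a vector $\omega\in\mathbf R^B$ orthogonal to the image of the differential satisfies

$$\sum_{\lambda\in Q\cap B}\omega_\lambda\,(1,\lambda)=0\quad\text{for every cell }Q.\tag{4}$$

Suppose $\omega\ne0$. Among the cells meeting its support, choose $Q$ whose center $\mathbf z$ has the largest coordinate sum. If $\lambda\in Q$ and $\omega_\lambda\ne0$, the cell with center $2\lambda-\mathbf z$ also meets the support. So the coordinate sum of $\lambda$ is at most that of $\mathbf z$. Only four vertices of $Q$ have this property, namely its lowest corner and the three neighbors of that corner. They are affinely independent, which contradicts (4). The zero is therefore regular.

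Finally, $[\partial\mu^0_\lambda/\partial c_i]$ is the incidence matrix of the bipartite graph whose vertices are the cells and whose edges are the points of $B$. Every odd cell meets an even cell, and two neighboring even cells meet a common odd cell. The graph is connected, so the matrix has rank $k-1$. $\square$

The next lemma is the stationarity argument of Blomenhofer and Casarotti [15], stated for an arbitrary subspace.

*Lemma 2.3:* Let $\Gamma=GL_2(\mathbf R)^n$ act on a finite-dimensional space $E$ by an irreducible polynomial representation. Let $T\subset E$ be a subspace of dimension $D\ge1$. If $L\ge\dim E/D+D$, then $\gamma_1T+\dots+\gamma_LT=E$ for almost every $(\gamma_1,\dots,\gamma_L)\in\Gamma^L$.

*Proof:* Write $T_i=\gamma_iT$. The dimension of $T_1+\dots+T_j$ takes its maximum value $d_j$ almost everywhere, because it is decided by polynomial minors. The increments

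$$\delta_j=d_j-d_{j-1}=D-\dim\bigl(T_j\cap(T_1+\dots+T_{j-1})\bigr)$$

are nonincreasing, and $\delta_1=D$.

Suppose $\delta_{j+1}=\delta_{j+2}<D$. Comparing dimensions, we find that almost everywhere

$$T_0\cap(T_1+\dots+T_j)=T_0\cap(T_1+\dots+T_{j+1})=T_0\cap(T_2+\dots+T_{j+1})\ne\{0\}.$$

After $j$ such shifts, the first of these spaces is seen to lie in $T_{j+1}+\dots+T_{2j}$. By Fubini's theorem, some fixed nonzero vector lies in almost every sum of $j$ translates of $T$. The vectors with this property form an invariant subspace, which must be $E$. Hence $d_j=\dim E$.

If $d_L<\dim E$, it follows that $\delta_1,\dots,\delta_L$ are positive and that each of $1,\dots,D-1$ occurs among them at most once. Then $d_L\ge(L-D+1)D>\dim E$, a contradiction. $\square$

*Lemma 2.4:* Let $\Lambda_s$ be the set of exponents of the monomials of degree at most $s$ in $n$ variables. For fixed $n\ge3$ and $s\to\infty$, it is cancelled by $k_s$ weighted points, where

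$$k_s=(1+o(1))\frac{|\Lambda_s|}{n+1},\qquad|\Lambda_s|=\binom{n+s}n.\tag{5}$$

*Proof:* Counting variables shows that at least $|\Lambda_s|/(n+1)$ points are needed. Given $\varepsilon>0$, we first find a box $B'\subset\mathbf Z^n$ that is cancelled by at most $(1+\varepsilon)|B'|/(n+1)$ points with nonzero weights. For $n=3$, Lemma 2.2 provides one.

For $n\ge4$, let $B'=B\times\{0,\dots,u\}^{n-3}$ with $u\ge1$. Put $E=\mathbf R^{B'}$ and

$$v(\mathbf x)=(\mathbf x^\lambda)_{\lambda\in B'},\qquad T(\mathbf x)=\operatorname{span}\{v(\mathbf x),\partial_1v(\mathbf x),\dots,\partial_nv(\mathbf x)\}.$$

When the weights are nonzero, the image of the differential of (2) is $\sum_iT(\mathbf x_i)$.

Append the coordinates $(1,\dots,1)$ to the $k$ points of Lemma 2.2. Then $\sum_ic_iv(\mathbf x_i)=0$. The space $T=\sum_iT(\mathbf x_i)$ contains $\mathbf R^B\otimes1$ and the spaces $E_0\otimes\lambda_a$ for $4\le a\le n$. Here $E_0$ is the span of the $k$ vectors $(\mathbf x_i^\lambda)_{\lambda\in B}$, and $1,\lambda_4,\dots,\lambda_n$ are regarded as functions on $\{0,\dots,u\}^{n-3}$. These functions are independent, so $D=\dim T$ satisfies

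$$8d^3+(n-3)(k-1)\le D\le(n+1)k.\tag{6}$$

Identify $(1,x,\dots,x^e)$ with the binary form $(\xi+x\eta)^e$. This makes $E$ a tensor product of $n$ spaces of binary forms, on which $\Gamma$ acts irreducibly. For almost every $\gamma$, near each $\mathbf x_i$ we have

$$\gamma v(\mathbf x)=\theta_\gamma(\mathbf x)\,v(\gamma\cdot\mathbf x).$$

Here $\theta_\gamma$ is smooth and nonzero, and $\gamma\cdot\mathbf x$ is a coordinatewise Möbius image with finite nonzero coordinates. Consequently $\gamma T(\mathbf x_i)=T(\gamma\cdot\mathbf x_i)$, and the points $\gamma\cdot\mathbf x_i$ with weights $c_i\theta_\gamma(\mathbf x_i)$ again make (2) vanish on $B'$.

By Lemma 2.3, the union of $\lceil|B'|/D\rceil+D$ suitable copies cancels $B'$. It has at most $k|B'|/D+k(D+1)$ points. In view of (6), taking first $d$ and then $u$ large gives the required box.

Now tile $\mathbf Z^n$ by translates of $B'$ in a rectangular grid. The number of tiles meeting $\Lambda_s$ is $(1+o(1))|\Lambda_s|/|B'|$. Give each such tile its own cancelling points, and use the center of the tile as their center in Lemma 2.1. Every exponent is strictly nearest to the center of its own tile, so (3) splits into independent systems, each with a regular zero. Lemma 2.1 now gives (5), since $\varepsilon$ was arbitrary. $\square$

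For integers $\rho,r\ge1$ and $q\ge0$, let $P(\rho,q,r)$ denote the following statement: *every continuous layer of width $\rho+q$ has rank at most $\rho$ on some $\rho+r$ distinct inputs.* Since an open ball is homeomorphic to $\mathbf R^n$, the inputs can then be found in any prescribed ball.

*Lemma 2.5:* The statement $P(\rho,q,r)$ remains true when $q$ or $r$ is decreased or $\rho$ is increased. Moreover, $P(N-r,q,r)$ implies $h_n(N,r)\ge N-r+q+1$.

*Proof:* To decrease $q$, pad the layer with zero functions. This also gives the last assertion. To decrease $r$, discard inputs.

Given a layer of width $\rho+1+q$, choose an input $\mathbf x_0$ and a one-dimensional subspace containing $F(\mathbf x_0)$. Apply $P(\rho,q,r)$ to $F$ modulo this subspace, on a ball avoiding $\mathbf x_0$. Adding $\mathbf x_0$ gives $\rho+1+r$ inputs of rank at most $\rho+1$. $\square$

The last lemma uses a theorem going back to F. Cohen; see [16, Theorem 6.1]. Let $p$ be an odd prime, and let $\mathbf Z/p$ act by cyclic shifts on the space $C$ of $p$-tuples of distinct points of $\mathbf R^n$. Let $u\in H^2(C/(\mathbf Z/p);\mathbf F_p)$ be the Euler class of the plane bundle associated with rotation by $2\pi/p$. Then

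$$u^i\ne0\quad\text{whenever }2i\le(n-1)(p-1).\tag{7}$$

Configurations of prime size were applied to complex regular maps in [17]. The characteristic class (8) below is classical [18], and we derive it for completeness. We write $\sigma_j$ and $e_j$ for the complete and elementary symmetric polynomials of degree $j$.

*Lemma 2.6:* Let $p$ be an odd prime, $M\ge1$, $N\ge Mp$, and $1\le r<p$. Then $P(N-r,q,r)$ holds under either of the following conditions.

1. $1\le q<p$ and $\min(q,r)\le\nu M$.
2. $r=2a$ and $q=j(p-1)$ with $j\ge1$, and $\sigma_j(U_1,\dots,U_M)^a$ has a monomial with all exponents at most $\nu/2$ whose coefficient is not divisible by $p$.

*Proof:* By Lemma 2.5 we may assume $N=Mp$. Write $p=2m+1$. Under condition 1 we may also raise the larger of $q,r$ to $2m$ and round the smaller up to an even number. This preserves the condition, because $\nu$ is even, and strengthens the conclusion. Thus in all cases $r=2a$ and $q=2b$.

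Suppose that a continuous layer of width $h=N-r+q$ always has deficiency less than $r$. Choose $M$ disjoint open balls, and let $Y$ be the space of ordered inputs with $p$ distinct points in each ball. The group $G=(\mathbf Z/p)^M$ acts freely on $Y$, and it acts on $\mathbf R^N$ by the corresponding permutations.

Let $\mathrm{Gr}$ be the manifold of oriented $r$-planes in $\mathbf R^N$, with tautological bundle $S$. By assumption, no $r$-plane is orthogonal to all $h$ columns of $\mathbf H$. Projecting the columns onto the plane therefore gives a nowhere zero section of $S^{\oplus h}$ over $(Y\times\mathrm{Gr})/G$. Hence the Euler class satisfies $\mathrm{eu}(S)^h=0$, and its integral along the fiber $\mathrm{Gr}$ vanishes in $H^*(Y/G;\mathbf F_p)$. We compute this integral and obtain a contradiction.

In a suitable orthonormal basis, $G$ acts through the torus $SO(2)^\ell$, where $N=2\ell+\eta$ and $\eta\in\{0,1\}$. Since integration along the fiber is natural, we can first compute for this torus, with integer coefficients and rotation weights $y_1,\dots,y_\ell$. The localization formula [19] expresses the integral as a sum over the isolated fixed points. Each term is the restriction of the class divided by the Euler class of the tangent space.

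The fixed points are the sums $S_I$ of $a$ coordinate planes, where $I\subset\{1,\dots,\ell\}$, each with two orientations. Because $r$ is even, the orientation of $S$ orients the tangent bundle $S\otimes S^\perp$. For the complex orientation of $S_I$, the Euler classes of $S$ and of the tangent space are, respectively,

$$\prod_{i\in I}y_i\qquad\text{and}\qquad\prod_{i\in I}\Bigl(y_i^\eta\prod_{k\notin I}(y_i^2-y_k^2)\Bigr).$$

Reversing the orientation multiplies the corresponding term by $(-1)^{h-N}=1$. The integral is therefore $2\Delta$, where

$$\Delta=\sum_{|I|=a}\frac{\prod_{i\in I}(y_i^2)^{\ell-a+b}}{\prod_{i\in I,\,k\notin I}(y_i^2-y_k^2)}.\tag{8}$$

By Laplace expansion of the bialternant formula, $\Delta$ is the Schur polynomial in $y_1^2,\dots,y_\ell^2$ of the rectangle with $a$ rows and $b$ columns. The two Jacobi–Trudi identities give

$$\Delta=\det[\sigma_{b-i+k}(y^2)]_{1\le i,k\le a}=\det[e_{a-i+k}(y^2)]_{1\le i,k\le b}.\tag{9}$$

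Now restrict to $G$ and reduce modulo $p$. The nonzero weights become $ku_l$ for $1\le k\le m$ and $1\le l\le M$, where $u_l$ is the class in (7) for the $l$th ball. The squares $1^2,\dots,m^2$ are exactly the $m$th roots of unity in $\mathbf F_p$. With $U_l=u_l^{p-1}$, we obtain

$$\prod_{i=1}^{\ell}(1-y_i^2t)=\prod_{l=1}^M(1-U_lt^m).\tag{10}$$

Thus $\sigma_i(y^2)$ and $e_i(y^2)$ vanish unless $m$ divides $i$. Also $\sigma_{jm}(y^2)=\sigma_j(U)$ and $e_m(y^2)=\pm\sum_lU_l$.

*Case 1:* $b=jm$ and $a\le m$. The first matrix in (9) is diagonal, and $\Delta=\sigma_j(U)^a$.

*Case 2:* $a=m$ and $b\le m$. The second matrix in (9) is diagonal, and $\Delta=\pm(\sum_lU_l)^b$.

Under condition 1 these cases give $\Delta=\pm(\sum_lU_l)^c$ with $c=\min(a,b)\le M\nu/2$. Some monomial of degree $c$ has all exponents at most $\nu/2$. Its coefficient divides $c!$ and is nonzero modulo $p$. Under condition 2, Case 1 applies and such a monomial exists by hypothesis.

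By (7) and the Künneth formula, this monomial is nonzero in $H^*(Y/G;\mathbf F_p)$. Different monomials have different multidegrees and cannot cancel. Hence $2\Delta\ne0$, which is the required contradiction. $\square$

## III. BOUNDS ON THE NUMBER OF HIDDEN NEURONS

We begin with the upper bounds. They are dimension counts of the kind used in [10], [12], and [13].

*Theorem 3.1:* Let $g$ be real analytic on $\mathbf R$ and not a polynomial.

1. If $h\ge(n+1)N$, then for almost every choice of the $\mathbf w_j$ and $b_j$, the SLFN has deficiency zero on all sets of $N$ distinct inputs.
2. Let $1\le r<N$ and $r(h-N+r)>nN$. Then almost every choice of $h$ linear combinations of the neurons of a layer from part 1 has deficiency less than $r$ on all sets of $N$ distinct inputs.

*Proof:* Let $z$ consist of $N$ distinct inputs and a unit vector $(c_1,\dots,c_N)$. It ranges over a manifold of dimension $(n+1)N-1$. For $\omega=(\mathbf w,b)$, put

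$$\phi(z,\omega)=\sum_ic_ig(\mathbf w\cdot\mathbf x_i+b).$$

Neurons with a continuous nonpolynomial activation function can interpolate arbitrary values at finitely many distinct inputs [20, Theorem 5.1]. So $\phi(z,\cdot)$ is not identically zero, and it vanishes to finite order at each of its zeros. Every zero of $\phi$ therefore lies in one of the countably many sets

$$Z_\alpha=\{(z,\omega):\partial_\omega^\alpha\phi=0,\ \nabla_\omega\partial_\omega^\alpha\phi\ne0\}.$$

For fixed $\alpha_1,\dots,\alpha_h$, the conditions $(z,\omega_j)\in Z_{\alpha_j}$ define a manifold of dimension $(n+1)N-1+nh<(n+1)h$. Its projection to the space of weights has measure zero. This proves part 1.

Let $\mathbf H_0$ be the output matrix of such a layer. Since $\mathbf H_0$ always has rank $N$, the map $(\mathbf x_1,\dots,\mathbf x_N,A)\mapsto\mathbf H_0A$ is a submersion onto the $N\times h$ matrices. The matrices of rank at most $N-r$ form finitely many manifolds of codimension at least $r(h-N+r)>nN$. Their inverse images have the same codimensions, and so project to null sets of matrices $A$. $\square$

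The next theorem shows that part 1 cannot be improved to leading order.

*Theorem 3.2:* For every $n\ge3$ and $0<\varepsilon<1$ there exists $N_0$ with the following property. Let $N\ge N_0$ and $h\le(n+1-\varepsilon)N$, and let $g$ be real analytic on $\mathbf R$ and not a polynomial. Then for almost every choice of the $\mathbf w_j$ and $b_j$, there are $N$ distinct samples that no output weights can learn with zero error.

*Proof:* Let $s$ be the least integer with $|\Lambda_s|>(n+1-\varepsilon)N$. Since $|\Lambda_s|/|\Lambda_{s-1}|\to1$, Lemma 2.4 gives $k_s\le N$ for large $N$.

The Taylor polynomial of degree $s$ of a neuron at $\mathbf x=\mathbf 0$ is

$$\sum_{i=0}^s\frac{g^{(i)}(b)}{i!}(\mathbf w\cdot\mathbf x)^i.\tag{11}$$

Suppose a linear functional vanishes on all the polynomials (11). Separating degrees in $\mathbf w$, and using $g^{(i)}\not\equiv0$, we see that it vanishes on every $(\mathbf w\cdot\mathbf x)^i$ with $i\le s$. These powers span all polynomials of degree at most $s$, so the polynomials (11) span them too. By analyticity, (11) lies outside any given proper subspace for almost every $(\mathbf w,b)$. Since $h<|\Lambda_s|$, induction and Fubini's theorem show that the Taylor polynomials of $f_1,\dots,f_h$ are independent for almost all weights.

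Fix such weights. Adjoin polynomials $f_{h+1},\dots,f_{|\Lambda_s|}$ so that the Taylor polynomials form a basis. The span of all the $f_j$ then has a basis of the form

$$\phi_\lambda(\mathbf x)=\mathbf x^\lambda+O(\|\mathbf x\|^{s+1}),\qquad\lambda\in\Lambda_s.$$

As $\tau\to0$, the function $\tau^{-|\lambda|}\phi_\lambda(\tau\mathbf x)$ tends to $\mathbf x^\lambda$ in $C^1$ on compact sets. The regular zero supplied by Lemma 2.4 persists. After undoing the scaling and the change of basis, we conclude that

$$(c_i,\mathbf x_i)_{i\le k_s}\longmapsto\Bigl(\sum_ic_if_j(\mathbf x_i)\Bigr)_{j\le|\Lambda_s|}\tag{12}$$

has a regular zero. Its image thus contains a neighborhood of the origin.

Choose weighted points for which the first $h$ sums in (12) vanish and the next one does not. Merge any equal points, adding their weights. The weights do not all vanish, because one of the sums is nonzero. We have found at most $N$ distinct inputs whose rows in $\mathbf H$ are dependent. Add arbitrary further inputs to reach $N$, and choose $\mathbf T$ outside the column space of $\mathbf H$. $\square$

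We now allow any continuous layer, however its weights were obtained, and any number of missed samples.

*Theorem 3.3:* For all $n\ge3$ and $1\le r<N$,

$$N-r+\frac{\nu N}{10r}\;<\;h_n(N,r)\;\le\;N-r+\frac{nN}r+1.\tag{13}$$

Moreover, for every $0<\varepsilon<1/2$ there exists $K$, depending only on $\varepsilon$, such that

$$h_n(N,r)>N-r+(1-\varepsilon)\frac{\nu N}r\tag{14}$$

whenever $r$ is even and $N\ge K\max(n,r)$.

*Proof:* The upper bound follows from Theorem 3.1. For the lower bound in (13), it suffices by Lemma 2.5 to prove $P(N-r,q,r)$ with $q=\lfloor\nu N/(10r)\rfloor$.

*Case 1:* $q\le\nu$. Take a prime $p>\max(r,\nu)$. Condition 1 of Lemma 2.6, with one ball and $p$ inputs, gives $P(1,\nu,p-1)$. Lemma 2.5 then gives $P(N-r,q,r)$.

In the remaining cases $q>\nu\ge2$, and hence $r<N/10$.

*Case 2:* $\nu<q\le N/2$. Put $Q=\max(q,r)$. Bertrand's postulate gives a prime with $Q<p\le2Q\le N$. For $M=\lfloor N/p\rfloor$ we have $M\ge N/(4Q)$. Thus $\min(q,r)=qr/Q\le\nu M$, and condition 1 holds.

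*Case 3:* $q>\max(\nu,N/2)$. Take a prime with $N/2<p\le N$. Round $r$ up to an even number $2a$, so that $2a\le2r<p$. For $j=\lceil q/(p-1)\rceil$ we have

$$j\le 3q/N+1\le5q/N,\qquad 2aj\le10rq/N\le\nu .$$

With $M=1$, the polynomial in condition 2 is $U_1^{aj}$, so that condition holds. We obtain $P(N-2a,j(p-1),2a)$, and Lemma 2.5 finishes the proof of (13).

For (14), fix an integer $J\ge3/\varepsilon$ and take $K$ sufficiently large in terms of $J$.

*Case 4:* $r\ge J\nu$. Put $q=\lfloor(1-\varepsilon)\nu N/r\rfloor$ and $Q=\max(q,r)$. Then $K-1\le Q\le N/J$. By the prime number theorem there is an odd prime with $Q<p\le(1+1/J)Q$. Hence

$$M=\lfloor N/p\rfloor\ge(1-2/J)N/Q,\qquad\min(q,r)=qr/Q\le\nu M.$$

Condition 1 holds, and (14) follows.

*Case 5:* $r=2a<J\nu$. Put $M=J^2$ and $j=\lfloor\nu M/r\rfloor$. Since $\nu M/r>J$, we have $j\ge(1-1/J)\nu M/r$. Since $aj\le M\nu/2$, some monomial of degree $aj$ in $U_1,\dots,U_M$ has all exponents at most $\nu/2$. It is a product of $a$ monomials of degree $j$. Its integer coefficient $A$ in $\sigma_j(U)^a$ therefore satisfies

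$$1\le A\le\sigma_j(1,\dots,1)^a\le M^{aj}\le M^{nM}.$$

By the prime number theorem, the product of the primes in $[(1-1/J)N/M,\,N/M]$ is at least $\exp(N/(2JM))$. This exceeds $A$ because $N\ge Kn$. So one such prime $p$ does not divide $A$. It also exceeds $r$, because $r\le N/K$. Condition 2 now holds with

$$q=j(p-1)\ge(1-3/J)\,\nu N/r,$$

which proves (14). $\square$

For odd $r$, one can apply (14) through $h_n(N,r)\ge h_n(N,r+1)$. The width used in [1]–[3] is $h=N$, and there we obtain a quantitative form of the Mairhuber–Curtis theorem.

*Corollary 3.1:* For every $0<\varepsilon<1/2$ there exists $K'$ such that the following holds for $n\ge3$ and $N\ge K'n$. Every continuous layer of width $N$ has deficiency at least $(1-\varepsilon)\sqrt{\nu N}$ on some $N$ distinct inputs. Some analytic layer of width $N$ never has deficiency greater than $\sqrt{nN}$.

*Proof:* Let $r$ be the largest even integer with $r^2\le(1-\varepsilon)\nu N$. For large $K'$ we have $r\ge(1-\varepsilon)\sqrt{\nu N}$ and $N\ge K\max(n,r)$. Then (14) gives $h_n(N,r)>N$. For the second assertion, apply part 2 of Theorem 3.1 with $h=N$ and $r=\lfloor\sqrt{nN}\rfloor+1$. $\square$

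## IV. DISCUSSION

Most of the width of a fixed layer that achieves zero error is spent on the last few samples. For fixed $n$, about $\sqrt{nN}$ misses are unavoidable at width $N$, and a bounded number remain at width $2N$. Removing them all with random weights takes asymptotically $(n+1)N$ neurons. By looking at the inputs, the construction of [1] saves this factor of $n+1$.

These are worst-case statements. For an analytic layer that succeeds on one set of inputs, the failing sets have measure zero, and those constructed in Theorem 3.2 are tightly clustered. They matter when a guarantee must cover all inputs, or inputs selected with knowledge of the weights.

The lower bounds in Theorem 3.3 need continuity only on some ball. They therefore cover the signum and ramp functions as well as deep networks. Some regularity is necessary, since the powers $1,\psi,\dots,\psi^{N-1}$ of a bijection $\psi:\mathbf R^n\to\mathbf R$ always give an invertible matrix.

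The proof of Theorem 3.2 uses only smoothness and the independence of the Taylor polynomials of degree $s$ at one point. Any smooth layer acquires this independence after an arbitrarily small smooth perturbation. Thus $(n+1+o(1))N$ is a lower bound for all smooth $N$-regular maps that remain so under small smooth perturbations. Exceptional layers can do better. For example, the real and imaginary parts of the complex regular maps in two variables from [11] give width $4N-2$ for $n=4$.

Several questions remain open.

- For zero error and arbitrary continuous layers, we have not improved the known range $2^{\lfloor\log_2n\rfloor}$ to $n+1$ for the leading coefficient.
- In (13) and (14), a gap between $\nu$ and $n$ remains, although its relative size is at most $2/n$.
- For $r>1$, the layer attaining the upper bound consists of linear combinations of a larger set of fixed neurons. We do not know whether an SLFN with a standard activation function attains it directly.
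- Lemma 2.6 gives no information for $n=2$.

## V. CONCLUSION

This paper has determined, for $n\ge3$, how the width of a hidden layer must grow when the layer is chosen before the samples. Random analytic neurons learn all sets of $N$ distinct samples with zero error at a threshold width of $(n+1+o(1))N$. Among all continuous layers, the least width that always misses fewer than $r$ samples is $N-r+\Theta(nN/r)$.

## APPENDIX

Lemma 2.4 has a consequence outside neural networks. The *Waring rank* of a form of degree $s$ is the least number of $s$th powers of linear forms whose span contains it. Blekherman and Teitler [21] proved that the maximum rank is at most twice the generic rank. De Paris [22] showed that for complex forms in three variables the ratio tends to $3/2$. In four or more variables it tends to one.

*Corollary A.1:* For fixed $n\ge3$ and $s\to\infty$, the maximum Waring rank of a form of degree $s$ in $n+1$ variables, over either $\mathbf R$ or $\mathbf C$, is

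$$(1+o(1))\frac1{n+1}\binom{n+s}n .$$

*Proof:* The lower bound follows by counting parameters. Up to fixed multinomial factors, the coefficients of $\sum_ic_i(y_0+\mathbf x_i\cdot\mathbf y)^s$ are the numbers $\mu_\lambda$, $\lambda\in\Lambda_s$. With $k_s$ terms this polynomial map has a regular real zero, by Lemma 2.4. Over either field its image therefore contains a neighborhood of zero. Scaling the $c_i$ shows that the map is onto. $\square$
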